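# On the Convergence and Nonconvergence of SARAH-ADMM for ℓ₀ Regularization without Full Row Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of SARAH-ADMM, a stochastic alternating direction method of multipliers (ADMM), requires a linear map of full row rank. Graph-guided models violate this requirement. We ask whether a large fixed penalty can replace it for the ℓ₀ regularizer, and show that it cannot. For a denoising problem on a weighted triangle, SARAH-ADMM and the classical ADMM have bounded nonconvergent trajectories for every large penalty. For a related problem in five variables, they fail for every positive penalty, from one fixed open set of initial points. We then prove that a proximal term in the thresholding step restores convergence with high probability for an arbitrary linear map, with fixed parameters and $O(N+\sqrt N\epsilon^{-2})$ gradient evaluations.

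**Keywords:** Nonsmooth nonconvex optimization; Alternating direction method of multipliers; Potts model; Hard thresholding; Variance reduction

## 1 Introduction

Many estimation problems seek a vector that fits a large data set and becomes sparse after a linear transformation. They can be written as

$$\min_{x\in\mathbb R^m} f(x)+g(Ax),\qquad f=\frac1N\sum_{i=1}^N f_i,\qquad g(y)=\sum_{j:\,y_j\ne0}\nu_j, \tag{1}$$

where the $f_i$ are smooth, $A\in\mathbb R^{n\times m}$ and $\nu_j>0$. When $A$ is the incidence matrix of a graph, (1) is the Potts model. ADMM is attractive here because its nonsmooth step is a hard thresholding.

Hu, Han, Guo and Zhao [4] proposed SARAH-ADMM, which combines ADMM with the gradient estimator of [9]. Their model admits the ℓ₀ norm, and their analysis assumes that $A$ has full row rank. Their experiments, with the ℓ₁/₂ regularizer, use a graph matrix stacked on the identity, which does not have full row rank. This suggests the following question: *does the method converge on (1), for such a matrix, once the penalty is large enough?*

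The deterministic theory [2, 6, 11] also relies on surjectivity or a range inclusion. Convergence results for Potts splittings let the penalty tend to infinity [10], and related results assume that the multiplier increments vanish [12]. The method of [1] needs no rank condition for convergence, but uses safeguards and a continuous surrogate of $g$. Recently, Lin, Yang, Chen and Ma [8] proved fixed-penalty convergence for arbitrary $A$ under a subtransversality condition. Their regularizer must be Lipschitz continuous and prox-regular, which excludes (1).

On the negative side, Li and Pong [6] gave a divergent example with an injective map for a feasibility problem with a finite set. Further examples with constraints appear in [8, 13]. For ℓ₀ total variation, however, ADMM performs well empirically [14], and to our knowledge the question above is open.

Our contributions are the following. First, we answer the question negatively for a strongly convex denoising problem with three unknowns and a weighted graph-guided matrix (Theorem 3.1). The mechanism is a relaxation oscillation: the loss slowly pushes one component across its threshold, and a burst of support changes pushes it back. A larger penalty only rescales the oscillation and lengthens the pause between bursts. Second, we show that tuning the penalty to the initial point does not help (Theorem 3.2). Finally, we prove that the standard proximal term in the $y$-subproblem [2, 3] removes the obstruction for every $A$, once its relative weight exceeds a constant independent of the loss (Theorem 3.3). The resulting complexity has the same order in $N$ and $\epsilon$ as that of [5] for convex regularizers.

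Sect. 2 collects preliminaries. Sect. 3 states the two algorithms and analyzes them in turn. Sect. 4 concludes, and the Appendix proves Theorem 3.2.

## 2 Notations and Preliminaries

**Notation 1.** We write $A^*$ for the transpose, $\|x\|_P^2=\langle Px,x\rangle$, and $\Delta x_k=x_k-x_{k-1}$ for any sequence. For $S\subset\{1,\dots,n\}$, the vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere. We put $V_S=\{x:\operatorname{supp}Ax\subset S\}$ and $\nu=\max_j\nu_j$.

The augmented Lagrangian of (1) is

$$L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y\rangle+\frac\beta2\|Ax-y\|^2 .$$

A minimizer of $g(y)+\frac\beta2\|y-z\|^2$ has $y_j=z_j$ if $|z_j|>\sqrt{2\nu_j/\beta}$, and $y_j=0$ if $|z_j|<\sqrt{2\nu_j/\beta}$. Ties are broken by a fixed rule, the same for all components. The limiting subdifferential is $\partial g(y)=\{\mu:\mu_{\operatorname{supp}y}=0\}$.

**Definition 1.** The residual of $(x,y,\lambda)$ is given by

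$$\operatorname{res}^2=\|\nabla f(x)-A^*\lambda\|^2+\operatorname{dist}^2(-\lambda,\partial g(y))+\beta^2\|Ax-y\|^2 .$$

The point is *stationary* if its residual is zero.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz continuous, and $f$ is bounded below.

The SARAH estimator starts from $v_0=\nabla f(x_0)$. For $k\ge1$ it equals $\nabla f(x_k)$ with probability $p\in(0,1]$, and otherwise

$$v_k=v_{k-1}+\frac1M\sum_{i\in M_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big),$$

where $M_k$ consists of $M$ independent uniform indices. Let $e_k=v_k-\nabla f(x_k)$, and let $\mathbb E_k$ be the conditional expectation before $v_k$ is drawn.

**Lemma 2.1** ([4, Lemma 3.2], [7]). *Under Assumption 1,*

$$\mathbb E_k\|e_k\|^2\le(1-p)\|e_{k-1}\|^2+\frac{L^2}{M}\|\Delta x_k\|^2 .$$

This estimate does not depend on how $x_k$ is computed from the past.

## 3 Stochastic Splitting Methods and Convergence Analysis

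### 3.1 SARAH-ADMM

**Algorithm 1** ([4]). Choose $\beta,\eta>0$, $G\succeq0$ and $x_0$. We take $\lambda_0=0$. For $k=0,1,\dots$:

1. Compute $y_{k+1}\in\arg\min_yL_\beta(x_k,y,\lambda_k)$.
2. Draw $v_k$, and let $x_{k+1}$ minimize
$$\langle v_k,x\rangle+\frac1{2\eta}\|x-x_k\|_G^2-\langle\lambda_k,Ax\rangle+\frac\beta2\|Ax-y_{k+1}\|^2 .$$
3. Set $\lambda_{k+1}=\lambda_k-\beta(Ax_{k+1}-y_{k+1})$.

### 3.2 SARAH-ADMM with Proximal Thresholding

**Algorithm 2.** Choose $\alpha>0$ and set $y_0=Ax_0$. Run Algorithm 1 with step 1 replaced by

$$y_{k+1}\in\arg\min_y\Big\{L_\beta(x_k,y,\lambda_k)+\frac{\alpha\beta}2\|y-y_k\|^2\Big\}.$$

This is again a hard thresholding, so an iteration has essentially the same cost.

### 3.3 Nonconvergence of SARAH-ADMM

Throughout this subsection, $f_i(x)=\frac12\|x-a_i\|^2$, where the $a_i$ have mean $a$. Then $v_k=x_k-a$ for every $p$, $M$ and every realization. The choice $G=\eta I$ gives the classical ADMM, with exact minimization in $x$.

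We describe row $j$ by a linear form $c_j$, a weight $m_j$ and a threshold $t_j$. The row of $A$ is $\sqrt{m_j}\,c_j^*$, and $\nu_j=m_jt_j^2/2$.

Put $\kappa=\beta^{-1/2}$ and $u=-\lambda/\beta$. We pass to *scaled variables* by dividing $x$ by $\kappa$, and $y_j,u_j$ by $\kappa\sqrt{m_j}$. Let $z_{k,j}=\langle c_j,x_k\rangle+u_{k,j}$. We say that row $j$ is *cut* at step $k+1$ if $y_{k+1,j}=0$. This happens when $|z_{k,j}|<t_j$, and does not happen when $|z_{k,j}|>t_j$.

Set $w_{k+1,j}=z_{k,j}$ for a cut row, and $w_{k+1,j}=0$ otherwise. Algorithm 1 becomes

$$u_{k+1,j}=w_{k+1,j}+\langle c_j,\Delta x_{k+1}\rangle,\qquad \sum_jm_ju_{k+1,j}c_j=\kappa F_k, \tag{2}$$

where $F_k=a-\kappa x_k-\kappa G\Delta x_{k+1}/\eta$, $w_0=0$ and $\Delta x_0=0$. For a cut row, the multiplier update also gives

$$\langle c_j,x_{k+1}\rangle=u_{k+1,j}-u_{k,j}. \tag{3}$$

Our matrices will be injective, and $|w_{k,j}|\le t_j$. Hence the scaled steps are bounded uniformly for large $\beta$, as long as $\kappa x_k$ is bounded. The last term of $F_k$ therefore tends to zero as $\beta\to\infty$.

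**Example 1.** Let $x=(X,Y_1,Y_2)$ and $a=(1,185,217)$. For a small rational $\theta>0$, take the following rows.

| $j$ | form | $m_j$ | $t_j$ |
|---|---|---|---|
| 0 | $X$ | $1$ | $21$ |
| 1 | $Y_1+X$ | $10\theta$ | $1/\theta$ |
| 2 | $Y_2-X$ | $11\theta$ | $1/\theta$ |
| 3 | $Y_2-X$ | $\theta$ | $1/\theta-4$ |
| 4 | $Y_1$ | $1/\theta$ | $1$ |
| 5 | $Y_2$ | $1/\theta$ | $1$ |
| 6 | $Y_1+Y_2$ | $100/\theta$ | $1$ |

In the variables $(X,-Y_1,Y_2)$, these forms are, up to sign, the vertex values and edge differences of a triangle with one doubled edge.

We first choose $\theta$ small and then $\beta$ large. All constants in $O(\cdot)$ are absolute. Put

$$d=Y-\frac1\theta(1,1),\qquad E_k=X_k+\Delta X_k,\qquad Q=\begin{pmatrix}101&100\\100&101\end{pmatrix}.$$

Let $J_k\in\mathbb R^2$ be the sum of $(10,0)$, $(0,11)$ and $(0,1)$ over those of rows 1, 2 and 3, respectively, that are cut at step $k$. Put $I_k=J_{k,2}-J_{k,1}$, with $J_0=0$.

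**Lemma 3.1.** *As long as $|X|,|d_1|,|d_2|\le100$, the following hold.*

*(i) Rows 4–6 are never cut, and none of rows 1–3 is cut twice in succession. Subject to this, rows 1, 2 and 3 are cut at step $k+1$ when, respectively,*

$$E_k<-d_1,\qquad E_k>d_2,\qquad E_k>d_2+4,$$

*and only then, each test being accurate to $O(\theta)$.*

*(ii) We have $z_{k,0}=X_k+I_k+O(\theta)$, and*

$$X_{k+1}=\begin{cases}I_{k+1}-I_k+O(\theta)&\text{if row 0 is cut at step }k+1,\\ X_k+I_{k+1}+O(\theta)&\text{otherwise.}\end{cases}$$

*(iii) We have $\Delta Y_k=-\theta Q^{-1}J_k+O(\theta^2)$.*

*(iv) Over $K$ consecutive steps with $J_k=0$, the displacement of $Y$ is*

$$K\kappa\theta\big((-15,17)+O(\theta)\big)+O(\theta^2).$$

*Proof.* Assume inductively that $\Delta x_k=O(1)$, $\Delta Y_k=O(\theta)$ and $w_{k,j}\ge0$ for $j\ge1$. By (2),

$$z_{k,j}=w_{k,j}+\langle c_j,x_k+\Delta x_k\rangle.$$

For $j\ge1$ this is at least $1/\theta-O(1)$. Thus rows 4–6 are not cut, and a cut row among 1–3 has $\theta w_{k+1,j}=1+O(\theta)$.

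The equation for $\Delta x_{k+1}$ in (2) has matrix $\operatorname{diag}(1,Q/\theta)+O(\theta)$ and right side $O(1)$. This closes the induction. A row among 1–3 that has just been cut has $z_{k,j}=2/\theta+O(1)$, and is not cut again. For the other rows $w_{k,j}=0$, which gives the tests in (i).

The $X$-component of (2) reads $u_{k+1,0}=I_{k+1}+O(\theta)$. If row 0 is cut, (ii) follows from (3). Otherwise it follows from $u_{k+1,0}=\Delta X_{k+1}$.

The $Y$-components of (2) give (iii). When $J_k=0$, they read more precisely

$$\theta^{-1}Q\Delta Y_k+\Theta\Delta x_k=\kappa\big((185,217)+O(\theta)\big),$$

with a fixed matrix $\Theta=O(\theta)$. The second term telescopes, with sum $O(\theta)$. Since $Q(-15,17)=(185,217)$, we obtain (iv). ∎

Call the iteration *at rest* at time $k$ if $J_k=0$ and $X_k,E_k=O(\theta)$.

**Lemma 3.2.** *Suppose that the iteration is at rest, with $1\le d_1\le13$, $d_2\ge13$ and $s:=d_2+\frac{17}{15}d_1\le30$. Then it remains at rest until row 1 is cut. This happens after finitely many steps, at $d=(0,s)+O(\theta)$.*

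*Proof.* At rest, row 0 is cut. By Lemma 3.1(ii), rest persists while $J_k=0$, and the errors do not accumulate. By (iv), $d$ follows the ray in direction $(-15,17)$, up to $O(\theta)$. On this ray rows 2 and 3 are not cut. The test for row 1 first succeeds when $d_1=O(\theta)$. ∎

The next lemma is the key step. Cutting row 1 pushes $Y_1$ down, yet the burst that follows moves it up.

**Lemma 3.3.** *Suppose that row 1 is cut from rest, at $d_1=O(\theta)$ and $d_2=s\in[27,29]$. After $O(1/\theta)$ steps, the iteration is again at rest, at $d=(12,\psi(s))+O(\theta)$, where*

$$\psi(s)=26-\frac{212}{190}\Big(12-\frac{90}{111}(s-26)\Big).$$

*Proof.* Suppose that $-1\le d_1\le13$ and $13\le d_2\le29.5$. Lemma 3.1(i) and (ii) give the following five steps. The values are those after each step, up to $O(\theta)$. We put $q=12$ if row 3 is cut at the third step, and $q=11$ otherwise.

| step | rows cut | $I$ | $X$ | $E$ | $z_{\cdot,0}$ |
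|---|---|---|---|---|---|
| 1 | 0, 1 | $-10$ | $-10$ | $-20$ | $-20$ |
| 2 | 0 | $0$ | $10$ | $30$ | $10$ |
| 3 | 0, 2, possibly 3 | $q$ | $q$ | $2q-10$ | $2q$ |
| 4 | none | $0$ | $q$ | $q$ | $q$ |
| 5 | 0 | $0$ | $0$ | $-q$ | $0$ |

The cuts are justified as follows.

- At step 2, row 1 has just been cut, and $20<21=t_0$.
- At step 3, we have $30>d_2$.
- At step 4, row 2 has just been cut, $2q-10<d_2+4$, and $2q>21$.
- At step 5, we have $q<d_2$.

The test for row 3 at step 3 gives $q=11$ for $d_2>26$ and $q=12$ for $d_2<26$. Either value may occur within $O(\theta)$ of $26$.

After step 5, row 1 is cut when $d_1<q$, up to $O(\theta)$. In that case the next line is again step 1. Otherwise $X$, $E$ and $z_{\cdot,0}$ become $O(\theta)$, and the iteration is at rest. Errors do not accumulate from round to round, because the first formula in Lemma 3.1(ii) does not contain $X_k$.

By Lemma 3.1(iii), one round moves $d$ by $O(\theta^2)$ plus

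$$-\theta Q^{-1}(10,q)=\frac{\theta}{201}\begin{cases}(90,-111),&q=11,\\(190,-212),&q=12.\end{cases}$$

So, up to $O(\theta)$, $d$ follows the first direction until $d_2=26$. At that point $d_1=\frac{90}{111}(s-26)<3$, and the burst continues. It then follows the second direction until $d_1=12$, where $d_2=\psi(s)>13.5$. This takes $O(1/\theta)$ rounds, and the assumed bounds on $d$ hold throughout. ∎

**Theorem 3.1.** *Fix a sufficiently small $\theta$ in Example 1. For every $G\succeq0$ and $\eta>0$ there is $\beta_0$ with the following property. For each $\beta\ge\beta_0$, there is a nonempty open set of points $x_0$ from which Algorithm 1 generates a bounded sequence, the support of $y_k$ changes infinitely often, and, in the original variables,*

$$\limsup_{k\to\infty}\|\Delta x_k\|\ge\frac{19}{\sqrt\beta},\qquad\limsup_{k\to\infty}\|\Delta\lambda_k\|\ge9\sqrt\beta .$$

*Proof.* Start within distance $\theta$ of $X=0$, $d=(6,21)$. By Lemma 3.2, a burst begins at $d_2=27.8+O(\theta)$. By Lemmas 3.3 and 3.2, a burst beginning at $d_2=s\in[27,29]$ is followed by another beginning at

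$$d_2=\psi(s)+13.6+O(\theta).$$

The function $\psi+13.6$ is increasing. Its value at $27$ exceeds $27.11$, and its value at $29$ is below $28.93$. For small $\theta$, the interval $[27,29]$ is therefore invariant, and the bursts recur forever.

The trajectory stays in the region of Lemma 3.1, so it is bounded. Step 2 of each round has $\Delta X=20+O(\theta)$ and, by (3), $\Delta u_{\cdot,0}=10+O(\theta)$. Undoing the scaling gives the two inequalities. ∎

Here $L_\beta$ is semi-algebraic and $f$ is strongly convex. Hence boundedness and the Kurdyka–Łojasiewicz property cannot replace the rank assumption of [4]. The subtransversality condition of [8] holds as well, because the graph of $\partial g$ is a finite union of subspaces.

The initial points in Theorem 3.1 depend on $\beta$. The next result removes this dependence. Its proof is in the Appendix.

**Theorem 3.2.** *There are a point $a\in\mathbb R^5$, an injective matrix $A$, a number $\nu>0$ and a nonempty open set $U\subset\mathbb R^5$ with the following property. Apply Algorithm 1, with the components $f_i$ above, to*

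$$\min_x\ \tfrac12\|x-a\|^2+\nu\|Ax\|_0,$$

*with $G=\gamma I$ and $0\le\gamma\le\eta$. Then $\{x_k\}$ fails to converge for every $x_0\in U$ and every $\beta>0$.*

In particular, from a standard normal $x_0$, the classical ADMM has a positive probability of failing for all penalties at once.

### 3.4 Convergence Analysis of Algorithm 2

We return to the original variables, an arbitrary $A$, and losses satisfying Assumption 1. Fix $H\succeq0$ such that $P=A^*A+H\succ0$, and take $G=\eta\beta H$. For injective $A$ one may take $G=0$.

Let $u=-\lambda/\beta$, $b_k=v_k/\beta$ and $S_k=\operatorname{supp}y_k$. On states $s=(x,y,u)$ we use the norm

$$\|s\|^2=\|x\|_P^2+\alpha\|y\|^2+\|u\|^2 .$$

Positive constants $c,C$ depend only on $A$, $H$, $\alpha$ and the ratios of the $\nu_j$.

The new iterate $y_{k+1}$ is the hard thresholding of

$$\tilde y_k=\frac{Ax_k+u_k+\alpha y_k}{1+\alpha}\qquad\text{at the levels}\qquad\tau_j=\sqrt{\frac{2\nu_j}{(1+\alpha)\beta}} .$$

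Put $\tau=\max_j\tau_j$. If $S_{k+1}=S$, then $s_{k+1}=Ts_k+Rb_k$, where the linear maps $T$ and $R$ are defined by

$$y^+=\tilde y_S,\quad w=Ax+u-y^+,\quad x^+=x-P^{-1}(A^*w+b),\quad u^+=u+Ax^+-y^+ .$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{Fix}T$, and let $N_S=\{(\zeta,A\zeta,0):\zeta\in V_S\}$. Define $Wb\in V_S$ by

$$\langle(P+\alpha A^*A)Wb,\zeta\rangle=\langle b,\zeta\rangle\qquad\text{for all }\zeta\in V_S .$$

In particular, $\langle b,Wb\rangle\ge c\|Wb\|^2$.

**Lemma 3.4.** *The following hold for every $S$.*

*(i) $T$ is nonexpansive, and $T^k\to\Pi$ geometrically.*

*(ii) $N_S\subset\operatorname{Fix}T$, and $\Pi Rb=-(Wb,AWb,0)$.*

*(iii) Let $r(b)\perp\operatorname{Fix}T$ solve $r=Tr+(I-\Pi)Rb$. The $x$-component of $r(b)$ has norm at most $C\|Wb\|$.*

*Proof.* (i) This is the usual contraction argument for convex ADMM; compare [3]. For $b=0$ we have

$$P\Delta x=-A^*w,\qquad\langle w-\alpha\Delta y,y^+\rangle=0,\qquad u^+=w+A\Delta x,\qquad\Delta u=Ax^+-y^+.$$

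Substitution in $\|s^+\|^2-\|s\|^2=2\langle s^+,\Delta s\rangle-\|\Delta s\|^2$ gives

$$\|s\|^2-\|Ts\|^2=\|\Delta x\|_H^2+\alpha\|\Delta y\|^2+\|Ax-y^+\|^2 .$$

Let $s$ be a complex eigenvector whose eigenvalue has modulus one and differs from $1$. The right side vanishes, so $Hx=0$, $y=0$ and $Ax=y^+=0$. Hence $x=0$ and $\Delta u=0$, which gives $s=0$, a contradiction. A nonexpansive linear map leaves $(\operatorname{Fix}T)^\perp$ invariant, so its spectral radius there is less than one.

(ii) The defining equations show that $\operatorname{Fix}T$ is the orthogonal sum of $N_S$ and

$$\{(0,0,\mu):\mu_S=0,\ A^*\mu=0\}.$$

The vector $Rb=-(P^{-1}b,0,AP^{-1}b)$ is orthogonal to the second space. Its inner product with $(\zeta,A\zeta,0)$ is $-\langle b,\zeta\rangle$. This proves the formula.

(iii) If $Wb=0$, then $b\perp V_S$, so $b=-A^*\mu$ with $\mu_S=0$. Taking $\mu$ of least norm, we find $r(b)=(0,0,\mu)$. Thus the $x$-component of the linear map $r$ vanishes on $\ker W$. ∎

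The next lemma explains the role of $\alpha$. Deleting a component disturbs the state by $O(\sqrt\alpha\,\tau)$, whereas reviving a zero component requires a disturbance of order $\alpha\tau$.

**Lemma 3.5.** *There is $\alpha_0$, depending only on $A$, $H$ and the ratios of the $\nu_j$, with the following property. For $\alpha\ge\alpha_0$ there is $c_0>0$ such that, if $\|v_k\|\le B:=c_0\sqrt{\nu\beta}$ for all $k<K$, then*

$$S_{k+1}\subset S_k\quad\text{and}\quad\operatorname{dist}(s_k,N_{S_{k+1}})\le C\tau\qquad(k\le K).$$

*Proof.* There are finitely many supports, so some $\chi$ satisfies

$$\min_{\zeta'\in V_S}\|\zeta-\zeta'\|_P\le\chi\max_{j\notin S}|(A\zeta)_j|\qquad\text{for all }S,\zeta .$$

Define

$$D_0=1,\qquad D_{l+1}=D_l+2\chi(1+2D_l)+1,\qquad\alpha_0=\frac{4D_n^2\,\nu}{\min_j\nu_j}.$$

By Lemma 3.4, $T^iRb$ differs from an element of $N_S$ by a geometrically decaying multiple of $\|b\|$. Hence any number of consecutive steps with support $S$ increases the distance to $N_S$ by at most $CB/\beta$. Choose $c_0$ so that this is at most $\sqrt\alpha\,\tau$.

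We show by induction that, after $l$ support changes,

$$\operatorname{dist}(s_k,N_{S_k})\le D_l\sqrt\alpha\,\tau .$$

This holds for $l=0$, since $s_0\in N_{S_0}$. Suppose it holds at time $k$, with $l\le n$, and let $(\zeta,A\zeta,0)$ be the nearest point. For $j\notin S_k$,

$$(1+\alpha)|\tilde y_{k,j}|=|(A(x_k-\zeta)+u_k)_j|\le2D_l\sqrt\alpha\,\tau<(1+\alpha)\tau_j .$$

Thus $S_{k+1}\subset S_k$, and there can be at most $n$ changes. Moreover,

$$\|\tilde y_k-A\zeta\|\le\frac{2\sqrt\alpha+\alpha}{1+\alpha}D_l\tau\le2D_l\tau .$$

So $|(A\zeta)_j|\le(1+2D_l)\tau$ for $j\notin S_{k+1}$. Replacing $\zeta$ by its nearest point in $V_{S_{k+1}}$, and using $\sqrt{1+\alpha}\le2\sqrt\alpha$, gives

$$\operatorname{dist}(s_k,N_{S_{k+1}})\le(D_{l+1}-1)\sqrt\alpha\,\tau .$$

The steps with the new support add at most $\sqrt\alpha\,\tau$, which completes the induction. ∎

Fix $\alpha\ge\alpha_0$. Let $\sigma$ be the first $k$ with $\max\{\|\nabla f(x_k)\|,\|e_k\|\}>B/2$, and $\sigma=\infty$ if there is none.

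**Lemma 3.6.** *If $\beta\ge CL$, then for every finite $K\le\sigma$,*

$$f(x_K)+c\beta\sum_{k=1}^K\|\Delta s_k\|^2\le f(x_0)+C\nu+\frac C\beta\sum_{k<K}\|e_k\|^2 . \tag{4}$$

*Proof.* By Lemma 3.5, the indices $k<K$ split into at most $n+1$ intervals $k_0\le k<k_1$ on which $S_{k+1}$ is constant. On one such interval, let $\bar x_k$ be the $x$-component of $\Pi s_k$, and put

$$h_k=Wb_k,\qquad\rho_k=(I-\Pi)s_k-r(b_k).$$

Lemma 3.4 gives

$$\bar x_{k+1}=\bar x_k-h_k,\qquad\rho_{k+1}=T\rho_k-r(\Delta b_{k+1}),\qquad\Delta s_{k+1}=\Pi Rb_k+(T-I)\rho_k .$$

Together with part (iii), this yields

$$\|\Delta s_{k+1}\|+\|x_k-\bar x_k\|\le C(\|h_k\|+\|\rho_k\|). \tag{5}$$

We have $\|\rho_{k_0}\|\le C\tau$ by Lemma 3.5. Since $\rho_k\perp\operatorname{Fix}T$, Lemma 3.4(i) and Young's convolution inequality give

$$\beta\sum_{k_0\le k<k_1}\|\rho_k\|^2\le C\nu+\frac C\beta\sum_{k_0<k<k_1}\|\Delta v_k\|^2 . \tag{6}$$

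Next, $\langle v_k,h_k\rangle\ge c\beta\|h_k\|^2$ and $\|\nabla f(\bar x_k)-v_k\|\le\|e_k\|+L\|x_k-\bar x_k\|$. For $\beta\ge CL$, the descent lemma and (5) therefore imply

$$f(\bar x_{k+1})\le f(\bar x_k)-c\beta\|\Delta s_{k+1}\|^2+\frac C\beta\|e_k\|^2+C\beta\|\rho_k\|^2 .$$

At both ends of the interval, $\|x_k-\bar x_k\|\le C\tau$ and $\|\nabla f(x_k)\|\le B+CL\tau$. Hence $|f(x_k)-f(\bar x_k)|\le C\nu$ there.

Sum over all intervals, and use (6) with $\|\Delta v_k\|\le L\|\Delta x_k\|+\|e_k\|+\|e_{k-1}\|$. The terms $CL^2\|\Delta x_k\|^2/\beta$ are absorbed on the left, which gives (4). ∎

**Theorem 3.3.** *Suppose that Assumption 1 holds, $\alpha\ge\alpha_0$ and $\beta\ge CL\max\{1,(pM)^{-1/2}\}$. Put $\Gamma=f(x_0)-\inf f+\nu$. Then Algorithm 2 satisfies*

$$\mathbb P(\sigma<\infty)\le\frac{CL\Gamma}{\nu\beta},\qquad\mathbb E\sum_{1\le k\le\sigma}\operatorname{res}_k^2\le C\beta\Gamma . \tag{7}$$

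*Almost surely on $\{\sigma=\infty\}$, the following hold.*

*(i) The support of $y_k$ changes at most $n$ times, the multipliers are bounded, and every cluster point is stationary.*

*(ii) If $f$ is convex, every cluster point of $\{x_k\}$ is a local minimizer of (1).*

*(iii) If $f$ is coercive and its restriction to each $V_S$ has only isolated critical points, then $(x_k,y_k,\lambda_k)$ converges. This includes every strongly convex $f$.*

*Proof.* Let $K'=\min\{K,\sigma\}$. The event $\{k\le\sigma\}$ is known before $v_k$ is drawn. Summing Lemma 2.1 on these events gives

$$\mathbb E\|e_{K'}\|^2+p\,\mathbb E\sum_{k<K'}\|e_k\|^2\le\frac{L^2}M\,\mathbb E\sum_{k=1}^{K'}\|\Delta x_k\|^2 . \tag{8}$$

Insert (8) in the expectation of (4). The condition on $\beta$ allows us to absorb the error, so

$$\mathbb E\big[f(x_{K'})-\inf f\big]+c\beta\,\mathbb E\sum_{k=1}^{K'}\|\Delta s_k\|^2\le C\Gamma . \tag{9}$$

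Since $\|\nabla f\|^2\le2L(f-\inf f)$, (8) and (9) give

$$\frac{B^2}4\,\mathbb P(\sigma\le K)\le\mathbb E\big[\|\nabla f(x_{K'})\|^2+\|e_{K'}\|^2\big]\le CL\Gamma .$$

This proves the first bound in (7). The optimality conditions are

$$A^*\lambda_k=v_{k-1}+\beta H\Delta x_k,\qquad(\lambda_k)_{S_k}=-\beta(\alpha\Delta y_k+A\Delta x_k)_{S_k},\qquad Ax_k-y_k=\Delta u_k .$$

Thus $\operatorname{res}_k\le\|e_{k-1}\|+C\beta\|\Delta s_k\|$, and the second bound follows from (8) and (9).

(i) On $\{\sigma=\infty\}$, the sequences $e_k$, $\Delta s_k$ and $\operatorname{res}_k$ are almost surely square summable. Lemma 3.5 bounds $u_k$ and the number of support changes. Let $S$ be the final support. Since $|y_{k,j}|\ge\tau_j$ for $j\in S$ and $k\ge1$, every cluster point has support $S$. It is therefore stationary.

(ii) A cluster point $x^*$ minimizes $f$ on $V_S$, and $\operatorname{supp}Ax^*=S$. Nearby points of $V_S$ have the same value of $g(Ax)$. Nearby points outside $V_S$ increase it by at least $\min_j\nu_j$.

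(iii) By (4) and coercivity, $\{x_k\}$ is bounded. Its cluster set is connected, because $\Delta x_k\to0$, and consists of critical points of $f$ on $V_S$. So $x_k$ converges, and hence so do $y_k$ and $b_k$. Finally, $\rho_k\to0$, and the $u$-component of $\Pi s_k$ is eventually constant by Lemma 3.4(ii). Thus $u_k$ converges. ∎

For $p=1$ the method is deterministic, so $\sigma=\infty$ once the first bound in (7) is below one. In particular, Algorithm 2 converges on the problems of Theorems 3.1 and 3.2 from every $x_0$, for all large $\beta$.

For $p=1/N$ and $M=1$, an iteration uses at most three component gradients on average, and $\beta=O(\sqrt N)$ suffices at any fixed confidence level. By (7) and Markov's inequality, a residual at most $\epsilon$ is then reached, at that confidence, with $O(N+\sqrt N\epsilon^{-2})$ gradient evaluations.

## 4 Conclusions

For ℓ₀ regularization without full row rank, no fixed penalty guarantees the convergence of SARAH-ADMM, even with exact gradients and a strongly convex quadratic loss. A sufficiently strong proximal term in the thresholding step gives a guarantee for every matrix.

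Our examples use very unequal row weights, and they do not decide the case of an unweighted image grid. Our bound on $\alpha_0$ is exponential in $n$, and in the regime analyzed the support can only shrink. It would be useful to determine how small $\alpha$ can be for the matrices used in imaging.

## Appendix

### Proof of Theorem 3.2

We use the scaled variables of Subsect. 3.3. The idea is to add a slow variable $\xi$ whose thresholding places $(X,Y)$ at the starting point used in Theorem 3.1.

Let $x=(X,Y_1,Y_2,\xi)$, $a=(1,185,217,-1)$ and $Y^*=(1/\theta+6,\,1/\theta+21)$. Take the following rows.

| $j$ | form | $m_j$ | $t_j$ |
|---|---|---|---|
| 0 | $\phi_0=X$ | $1$ | $21$ |
| 1 | $Y_1+X+7\xi/\theta$ | $10\theta$ | $1/\theta$ |
| 2 | $Y_2-X+6\xi/\theta$ | $11\theta$ | $1/\theta$ |
| 3 | $Y_2-X+6\xi/\theta$ | $\theta$ | $1/\theta-4$ |
| 4 | $\phi_4=Y_1+\frac{100}{101}Y_2$ | $101/\theta$ | $1$ |
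| 5 | $\phi_5=Y_2$ | $201/(101\theta)$ | $1$ |
| 6 | $\langle\theta QY^*,Y\rangle+\xi/\theta^3$ | $\theta$ | $1$ |
| 7 | $\xi$ | $\Lambda$ | $1$ |

Note that $m_4\phi_4^2+m_5\phi_5^2=\langle QY,Y\rangle/\theta$, as for rows 4–6 of Example 1.

We choose $\theta$ small, then an integer $\Lambda$ large, and then $\beta$ large. The symbol $o(1)$ denotes a quantity made arbitrarily small by the last two choices, uniformly in $k$. Write $\phi=(\phi_0,\phi_4,\phi_5)$, and let tildes denote original variables. The initial points are those with

$$-\tfrac18<\tilde\phi_i<0\quad(i=0,4,5),\qquad1<\tilde\xi<2 .$$

While $\tilde x$ is bounded, solving (2) shows that the scaled steps are bounded independently of $\Lambda$ and $\beta$. Its $\xi$-component then gives

$$u_{k,7}=o(1). \tag{10}$$

**Step 1: rows 0, 4 and 5 are cut, and then row 7.** Consider the time during which rows 1, 2, 3, 6 and 7 have not been cut, $\|\tilde\phi\|_\infty\le\frac14$ and $0\le\tilde\xi\le3$. In the coordinates $(\phi,\xi)$, equation (2) reads

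$$m_iu_i+(\Theta\Delta\phi)_i+\omega_i\Delta\xi=\kappa F_i\quad(i=0,4,5),\qquad(\Lambda+\omega')\Delta\xi+\langle\omega,\Delta\phi\rangle=\kappa F_\xi . \tag{11}$$

Here $\Theta=O(\theta)$ is a fixed matrix, and $\omega,\omega'$ depend only on $\theta$. At $\phi=0$ the three forces $F_i$ are $(1,\,185,\,217-18500/101)+o(1)$. In the stated region they satisfy $F_i\ge\frac12$, and $-5\le F_\xi\le-\frac12$.

By (10), $\Delta\xi=o(1)$. Since $u_i=w_i+\Delta\phi_i$ and $|w_i|\le21$, (11) gives first $\Delta\phi=O(1)$ and then $u_i=O(\theta)$. This has two consequences for $i=0,4,5$.

- Until row $i$ is cut, $\Delta\phi_i=O(\theta)$. So $\phi_i$ cannot change sign without being cut.
- Once row $i$ is cut, (3) gives $\phi_i=O(\theta)$. So it remains cut.

Sum (11) over the first $k$ steps and multiply by $\kappa$. The last equation gives

$$|\tilde\xi_k-\tilde\xi_0|\le o(1)(1+k/\beta),\qquad\tilde\xi_k\le\tilde\xi_0+o(1)-\frac{k}{2\beta(\Lambda+\omega')} .$$

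For a row $i$ not yet cut, the first equation then gives

$$\tilde\phi_{k,i}\ge-\frac18-O(\theta)+\frac k{4\beta m_i}.$$

Thus the bound on $\tilde\phi$ persists, and all three rows are cut within $101\beta/\theta$ steps. During this time $\tilde\xi\ge1-o(1)$, so the other rows are far above their thresholds.

Afterwards $X,Y=O(\theta)$, and rows 1, 2, 3 and 6 cannot be cut while $\xi\ge\frac12$. The upper bound on $\tilde\xi_k$ forces row 7 to be cut eventually. Since $\Delta\xi=o(1)$, this happens at $\xi=1+o(1)$.

**Step 2: entry into the oscillation.** By (3) and (10), this step has $\Delta\xi=-1+o(1)$. From then on row 7 remains cut, with $\xi=o(1)$.

In this step $w_0,w_4,w_5=O(\theta)$, and rows 1, 2, 3 and 6 are not cut. The $Y$- and $X$-components of (2) are therefore

$$\theta^{-1}Q(\Delta Y-Y^*)=O\big(1+\theta\|\Delta Y\|+\theta|\Delta X|\big),$$

$$(1+22\theta)\Delta X+10(\theta\Delta Y_1-7)-12(\theta\Delta Y_2-6)=O(\theta).$$

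Since $10(1-7)=12(1-6)$, they give $\Delta Y=Y^*+O(\theta)$ and $\Delta X=O(\theta)$.

At the next step, the values $\theta z_j$ for rows 1, 2 and 3 are $-5$, $-4$ and $-4$, up to $O(\theta)$. Rows 4, 5 and 6 have $|z_j|\ge1/\theta$. So only rows 0 and 7 are cut, and the iteration comes to rest at $d=(6,21)+O(\theta)$.

Lemma 3.1 now holds with the same proof. Indeed, rows 4–6 stay above their thresholds, and the $(X,Y)$-block of the matrix in (2) is again $\operatorname{diag}(1,Q/\theta)+O(\theta)$. The additional terms are fixed multiples of $\xi$ and $\Delta\xi$, hence $o(1)$. In part (iv) only multiples of $\Delta\xi$ occur, and they telescope.

The proof of Theorem 3.1 thus gives nonconvergence for all $\beta\ge\beta_0$. The number $\beta_0$ is uniform over the stated initial points and over $0\le\gamma/\eta\le1$.

**Step 3: small penalties.** Add an uncoupled fifth variable $x'$ with loss $\frac12(x'-1)^2$. Give it one row $\sqrt{m'}\,x'$ with regularization weight $\frac12$, where $0<m'<1/\beta_0$. This does not affect the first four variables.

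Let $\beta<\beta_0$, and suppose that $x'_k$ converges. By steps 2 and 3 of Algorithm 1, the corresponding $\lambda'_k$ and $y'_k$ converge too. In the original variables, the limit satisfies

$$y'=\sqrt{m'}\,x',\qquad\sqrt{m'}\,\lambda'=x'-1,$$

and $y'$ is a hard thresholding of $y'-\lambda'/\beta$ at level $\beta^{-1/2}$.

If $y'\ne0$, then $\lambda'=0$, $x'=1$ and $\sqrt{m'}\ge\beta^{-1/2}$. If $y'=0$, then $1/(\beta\sqrt{m'})\le\beta^{-1/2}$. Both cases give $\beta m'\ge1$, a contradiction.

**Step 4: equal weights.** All the $\nu_j$ are rational, so $\nu_j=n_j\nu$ for some $\nu>0$ and positive integers $n_j$. Replace row $j$ by $n_j$ copies, each divided by $\sqrt{n_j}$. The regularizer becomes $\nu\|Ax\|_0$.

Each copy has weight $m_j/n_j$ and the same threshold $t_j$. Since $\lambda_0=0$, the copies evolve identically, and (2) generates the same sequence $\{x_k\}$. ∎

## References

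1. W. Bian, H. Tao, F. Wu. A safeguarded accelerated proximal ADMM algorithm for solving structured cardinality penalized optimization problems. arXiv:2610.14559, 2026.
2. R. I. Boţ, D.-K. Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. *Math. Oper. Res.* 45, 2020.
3. B. He, L.-Z. Liao, D. Han, H. Yang. A new inexact alternating directions method for monotone variational inequalities. *Math. Program.* 92, 2002.
4. J. Hu, C. Han, T. Guo, T. Zhao. On the convergence of stochastic splitting methods for nonsmooth nonconvex optimization. Preprint.
5. F. Huang, S. Chen, H. Huang. Faster stochastic alternating direction method of multipliers for nonconvex optimization. *ICML*, 2019.
6. G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25, 2015.
7. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
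8. H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
9. L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
10. M. Storath, A. Weinmann, J. Frikel, M. Unser. Joint image reconstruction and segmentation using the Potts model. *Inverse Problems* 31, 2015.
11. Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78, 2019.
12. C. Wu, Z. Liu, S. Wen. A general truncated regularization framework for contrast-preserving variational signal and image restoration: motivation and implementation. arXiv:1611.08817, 2016.
13. X. Xie, L. Yang, Q. Li. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751, 2026.
14. Z. Xu, S. De, M. Figueiredo, C. Studer, T. Goldstein. An empirical study of ADMM for nonconvex problems. arXiv:1612.03349, 2016.
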